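\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate,fullpage,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\DS}{\mathcal{D}_{\mathrm{SDP}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\car}{car}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\affdim}{aff\,dim}
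\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\Sq}{Sq}

\title{On two-point decompositions in SDP relaxations of QCQPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a quadratically constrained quadratic program (QCQP) with $m$ constraints and quadratic eigenvalue multiplicity $k$. Wang and K{\i}l{\i}n\c{c}-Karzan proved that, under dual strict feasibility, the projected epigraph of its semidefinite (SDP) relaxation is the convex hull of its epigraph once $k\ge m$. We ask how many points of the epigraph are needed to represent a point of the relaxation. We show that two suffice under the same hypothesis, regardless of the dimension and of $m$. If $k\ge m+1$, the two points can be given equal weights or equal heights, and if $k\ge m+2$, both. All three thresholds are sharp, and for $k=m-1$ the Carath\'eodory number of the epigraph can be arbitrarily large. The proof rests on a Borsuk--Ulam theorem for orthonormal frames that lies beyond the usual cohomological index bound. We also prove a midpoint theorem for QCQPs whose convex Lagrange multipliers form a polyhedron, and dimension-free bounds for every dual strictly feasible QCQP whose relaxation gives the convex hull.
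\end{abstract}

\section{Introduction}
This paper concerns \emph{quadratically constrained quadratic programs} (QCQPs)
\begin{equation}\label{eq:qcqp}
\inf_{x\in\R^N}\left\{q_0(x):\ \begin{array}{l} q_i(x)\le 0,\ \forall i\in[m_I]\\ q_i(x)=0,\ \forall i\in[m_I+1,m]\end{array}\right\},
\end{equation}
with $m\ge1$ and $q_i(x)=x^\top A_ix+2b_i^\top x+c_i$. The epigraph of \eqref{eq:qcqp} is
\[
\D:=\{(x,t)\in\R^{N+1}:\ x\text{ is feasible in \eqref{eq:qcqp}},\ q_0(x)\le 2t\}.
\]
The standard semidefinite (SDP) relaxation replaces each term $x^\top A_ix$ by $\ip{A_i,X}$ for a new variable $X\succeq xx^\top$. We write $\DS$ for the projection of its epigraph onto $(x,t)$. This is a convex set containing $\D$.

Wang and K{\i}l{\i}n\c{c}-Karzan \cite{WK} showed that symmetry can force $\conv(\D)=\DS$. They measure symmetry by the \emph{quadratic eigenvalue multiplicity}, the largest $k$ for which all the quadratic forms can be written as
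\begin{equation}\label{eq:kron}
A_i=I_k\otimes\bA_i,\qquad \bA_i\in\Sym^n,\qquad N=nk.
\end{equation}
The best result in terms of $k$ and $m$ is that $k\ge m$ suffices, under dual strict feasibility \cite{WKgeo,WKhull}.

Such a result says that every relaxed solution is the mean of a random feasible solution. It does not say how many values that random solution must take. We therefore ask for the \emph{Carath\'eodory number} $\car(\D)$, the least $c$ such that every point of $\conv(\D)$ is a convex combination of at most $c$ points of $\D$. This is the number of feasible solutions among which one must alternate in order to realize a relaxed solution on average. Carath\'eodory's theorem gives $\car(\D)\le N+2$.

Our main result is that $\car(\D)\le2$ throughout the range $k\ge m$. Thus $\DS$ is the union of the segments joining pairs of points of $\D$.

\subsection{Related work}

\subsubsection{Convex hull results}
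Beck \cite{Beck} proved that the optimal values of \eqref{eq:qcqp} and its relaxation agree when $k\ge m$. The identity $\conv(\D)=\DS$ was proved for $k\ge m+2$ in \cite[Theorem 7]{WK}, and under a weaker multiplicity condition in \cite[Theorem 1]{WK} when the convex Lagrange multipliers form a polyhedron. Both proofs split a point in two and recurse on each part, so the number of points they produce is exponential in the depth of the recursion.

It was conjectured in \cite{WK} that $m+2$ is sharp. The same authors later lowered it to $m$ \cite{WKgeo}, \cite[Section 4.1]{WKhull} by showing that no point of $\DS\setminus\D$ is extreme in $\DS$. That argument does not count points. For $m=1$, decomposition along a single segment is familiar from work on trust region subproblems \cite{HK,WKgtrs}. We are not aware of an earlier study of $\car(\D)$ for general $m$.

\subsubsection{Short convex decompositions}
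Carath\'eodory's bound can be lowered for sets with connectivity or partial convexity properties; see B\'ar\'any and Karasev \cite{BK}. Dimension-free bounds are known for particular sets. For instance, a square complex matrix of norm at most one is the midpoint of two unitary matrices (see \cite{KP}).

We use the rank bound of Barvinok \cite{Bar95} and Pataki \cite{Pat}. The idea of rotating a factor of a positive semidefinite matrix until extra equations hold is taken from Sturm and Zhang \cite{SZ}. A topological obstruction was used to sharpen a rank bound by Barvinok \cite{Bar01}.

\subsubsection{Equations on orthonormal frames}
Our question reduces to solving homogeneous linear equations over the orthonormal $r$-frames of $\R^k$. Song and Xia \cite{SX} show that linear programs over these frames have tight SDP relaxations when there are at most $k-r$ constraints. We need $k-1$ homogeneous equations. The mod 2 cohomology of projective Stiefel manifolds, computed by Gitler and Handel \cite{GH}, gives a Borsuk--Ulam bound that is again only $k-r$ when $k+1$ is a power of two.

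Equivariant maps from Stiefel manifolds to spheres were studied by Conner and Floyd \cite{CF} and by Dai and Lam \cite{DL}, and we regard the case $r=2$ of Theorem~\ref{thm:BU} below as classical. Related obstructions come from $K$-theory \cite{BH}. We know of no source for the general statement, and we prove it using Steenrod squares.

\subsection{Overview and outline of paper}
A \emph{chord} is a segment, possibly a single point, with both endpoints in $\D$. It is \emph{horizontal} if its endpoints have the same $t$-coordinate. Our contributions are organized as follows.
\begin{enumerate}[(a)]
\item In Section~\ref{sec:framework}, we reduce the search for a chord through a given point of $\DS$ to homogeneous linear equations on an orthonormal frame.
\item In Section~\ref{sec:BU}, we prove that any $k-1$ odd continuous functions on the orthonormal $r$-frames of $\R^k$ have a common zero, provided that $k\ge 3r-4$ (Theorem~\ref{thm:BU}).
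\item In Section~\ref{sec:two}, we prove the main result (Theorem~\ref{thm:main}). Each point of $\DS$ lies on a chord if $k\ge m$, is the midpoint of a chord if $k\ge m+1$, and is the midpoint of a horizontal chord if $k\ge m+2$. We show that each threshold is sharp. The theorem is an existence statement; a decomposition into four points can be computed by linear algebra (Proposition~\ref{prop:four}).
\item In Section~\ref{sec:poly}, we show that one extra dimension in the hypothesis of \cite[Theorem 1]{WK} yields midpoints (Theorem~\ref{thm:poly}).
\item In Section~\ref{sec:general}, we allow $k<m$. We show that the identity $\conv(\D)=\DS$ forces $\car(\D)\le m+1$, and forces $\car(\D)=O(1+m/k)$ when all constraints are equalities (Theorem~\ref{thm:general}). The first bound is sharp and the second has the right order.
\end{enumerate}

\subsection{Notation}
We write $[a,b]$ for $\{a,\dots,b\}$ in index sets, and $[b]=[1,b]$. The symmetric $n\times n$ matrices form the space $\Sym^n$, with the trace inner product and the positive semidefinite cone $\Sym^n_+$. The vector $\vect(Y)$ stacks the columns of $Y$, so that $\vect(Y)^\top A_i\vect(Y)=\ip{\bA_i,YY^\top}$ for $Y\in\R^{n\times k}$. The Stiefel manifold of orthonormal $r$-frames is
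\[
V_r(\R^k):=\{U\in\R^{k\times r}:\ U^\top U=I_r\}.
\]
A map $f$ on it is \emph{odd} if $f(-U)=-f(U)$.

\section{A framework for constructing chords}\label{sec:framework}
Following \cite{WK}, for $\gamma\in\R^m$ we set $q(\gamma,x):=q_0(x)+\sum_{i=1}^m\gamma_iq_i(x)$, and we define $A(\gamma)$, $\bA(\gamma)$ and $b(\gamma)$ in the same way. The convex Lagrange multipliers form the set
\[
\Gamma:=\{\gamma\in\R^m:\ A(\gamma)\succeq0,\ \gamma_i\ge0\ \forall i\in[m_I]\}.
\]

\begin{assumption}\label{as:def}
Problem \eqref{eq:qcqp} is feasible, and $A(\gamma^*)\succ0$ for some $\gamma^*\in\Gamma$.
\end{assumption}

After a small perturbation, $\gamma^*$ lies in the interior of $\Gamma$. Under Assumption~\ref{as:def}, \cite[Lemma 1]{WK} states that
\begin{equation}\label{eq:dual}
\DS=\{(x,t):\ q(\gamma,x)\le 2t\ \ \forall\gamma\in\Gamma\}.
\end{equation}
We use this description in Sections~\ref{sec:poly} and~\ref{sec:general}. The main theorem needs at most the weaker condition $\Gamma\ne\emptyset$.

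\subsection{Certificates of low rank}
\begin{definition}
A \emph{certificate} for $(x,t)$ is a matrix $Z\in\Sym^n_+$ such that
\begin{equation}\label{eq:cert}
\begin{aligned}
q_0(x)+\ip{\bA_0,Z}&\le 2t,\\
q_i(x)+\ip{\bA_i,Z}&\le0\quad\forall i\in[m_I],\\
q_i(x)+\ip{\bA_i,Z}&=0\quad\forall i\in[m_I+1,m].
\end{aligned}
\end{equation}
\end{definition}
This system appears in the proof of \cite[Theorem 7]{WK}. A point lies in $\D$ exactly when $Z=0$ is a certificate for it.

\begin{lemma}\label{lem:cert}
A point lies in $\DS$ if and only if it has a certificate. In that case it has a certificate whose rank $r$ satisfies $\max\{r,3r-4\}\le m$.
\end{lemma}
\begin{proof}
Given $X\succeq xx^\top$, let $Z\succeq 0$ be the sum of the $k$ diagonal $n\times n$ blocks of $X-xx^\top$. Then $\ip{A_i,X}=x^\top A_ix+\ip{\bA_i,Z}$ for all $i$. Given $Z\succeq 0$, the same identities hold with $X=xx^\top+e_1e_1^\top\otimes Z$. This proves the first claim.

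A solvable system of $m+1$ linear equations over $\Sym^n_+$ has a solution whose rank satisfies $r(r+1)/2\le m+1$ \cite{Bar95,Pat}. We apply this to the equations that fix $\ip{\bA_i,Z}$ for $i\in[0,m]$. Then
\[
m-(3r-4)\ \ge\ \frac{r(r+1)}2-3r+3\ =\ \frac{(r-2)(r-3)}2\ \ge\ 0,
\]
because $r$ is an integer. Finally, either $r\le 1\le m$ or $r\le 3r-4\le m$.
\end{proof}

\subsection{From frames to chords}
Fix $(x,t)\in\DS$ and a certificate $Z=PP^\top$ with $P\in\R^{n\times r}$. For $U\in\R^{k\times r}$ and $i\in[0,m]$, define
\begin{equation}\label{eq:data}
z_i:=\ip{\bA_i,Z},\qquad v(U):=\vect(PU^\top),\qquad h_i(U):=\ip{A_ix+b_i,\,v(U)}.
\end{equation}
Each $h_i$ is linear in $U$. The splitting directions of \cite[Theorem 7]{WK} and \cite[Section 4.1]{WKhull} correspond to matrices $U$ of rank one. A frame $U$ removes the whole certificate in one step.

\begin{lemma}\label{lem:split}
Suppose that $U^\top U\preceq I_r$ and that $h_i(U)=\theta z_i$ for all $i\in[m]$ and some $\theta\in\R$. Put $\tau:=h_0(U)-\theta z_0$, and let $s_-<0<s_+$ be the roots of $s^2+2\theta s=1$. Then for $s\in\{s_-,s_+\}$, the point $(x,t)+s\,(v(U),\tau)$ has the certificate
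\[
Z_s:=s^2P(I_r-U^\top U)P^\top .
\]
In particular, if $U\in V_r(\R^k)$, these two points are the endpoints of a chord through $(x,t)$. The chord has midpoint $(x,t)$ if $\theta=0$, and it is horizontal if $\tau=0$.
\end{lemma}
\begin{proof}
Write $v=v(U)$, so that $v^\top A_iv=\ip{\bA_i,PU^\top UP^\top}$. For every $i\in[0,m]$,
\begin{align*}
q_i(x+sv)+\ip{\bA_i,Z_s}&=q_i(x)+2s\,h_i(U)+s^2z_i\\
&=q_i(x)+z_i+2s\,(h_i(U)-\theta z_i).
\end{align*}
The last term equals $0$ for $i\in[m]$ and $2s\tau$ for $i=0$, so $Z_s$ satisfies \eqref{eq:cert} at the new point. If $U$ is a frame, then $Z_s=0$. If $\theta=0$, then $s_\pm=\pm1$.
\end{proof}

\begin{remark}\label{rem:greedy}
A frame satisfying $c$ homogeneous linear equations is easy to find when $c\le k-r$. Choose the columns in turn, making each one orthogonal to its predecessors and making its contribution to every equation zero. This imposes at most $c+r-1<k$ conditions per column. Since $r$ can be of order $\sqrt m$, this method misses the sharp thresholds by an unbounded amount.
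\end{remark}

\section{A Borsuk--Ulam theorem for orthonormal frames}\label{sec:BU}
In this section we remove the loss in Remark~\ref{rem:greedy}.

\begin{theorem}\label{thm:BU}
Let $r\ge 1$ and $k\ge\max\{r,3r-4\}$. Then every continuous odd map $f:V_r(\R^k)\to\R^{k-1}$ has a zero.
\end{theorem}

The map sending a frame to its first column shows that $\R^{k-1}$ cannot be replaced by $\R^k$. Some restriction on $r$ is also needed, since the determinant is odd and nowhere zero when $r=k$ is odd.

For $r=1$, Theorem~\ref{thm:BU} is the Borsuk--Ulam theorem. The case $r=k=2$ follows from it by restricting $f$ to the circle of rotation matrices. In the rest of this section we exclude these cases. Setting $V:=V_r(\R^k)$ and $d:=k-r$, we then have $r\ge2$ and
\begin{equation}\label{eq:range}
d\ge r-1,\qquad k\le 2d+1,\qquad k+r-2\le 2d+2 .
\end{equation}

All cohomology has coefficients in $\F_2$. For a fiber bundle $E\to B$, we write $H^*(B,E)$ for the cohomology of its mapping cylinder relative to $E$. This is a module over $H^*(B)$, and the Steenrod squares $\Sq^i$ obey the Cartan formula for the module product. We use three standard facts.
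\begin{enumerate}[(F1)]
\item The square-free monomials in certain classes $y_d,\dots,y_{k-1}$, with $\deg y_j=j$, form a basis of $H^*(V)$. For the universal frame bundle $V\to BO(d)\to BO(k)$, the module $H^*(BO(k),BO(d))$ is the ideal $(w_{d+1},\dots,w_k)$ of $H^*(BO(k))=\F_2[w_1,\dots,w_k]$. The class $y_{j-1}$ transgresses to $w_j$. That is, the relative class $w_j$ restricts on a fiber to the suspension of $y_{j-1}$ in $H^j(CV,V)$, where $CV$ is the cone on $V$. See Borel \cite{Borel}.
\item By Wu's formula, for $i\le j$ the class $\Sq^iw_j-w_iw_j$ lies in the ideal $(w_{j+1},\dots,w_k)$. See \cite[Problem 8-A]{MS}.
\item Let $\eta$ be a vector bundle of rank $c$ over $B$ with sphere bundle $S(\eta)$. Its Thom class $T\in H^c(B,S(\eta))$ satisfies $\Sq^iT=w_i(\eta)T$ and maps to $w_c(\eta)$ in $H^c(B)$. See \cite[Sections 8 and 9]{MS}.
\end{enumerate}

Now take $B:=\R P^\infty$, with tautological line bundle $\lambda$ and $H^*(B)=\F_2[a]$. The bundle $\lambda^{\oplus c}$ has total Stiefel--Whitney class $(1+a)^c$. Let
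\[
E:=(S^\infty\times V)/\{\pm1\}
\]
be the bundle of orthonormal $r$-frames in $\lambda^{\oplus k}$. For $j\in[d+1,k]$, let $u_j\in H^j(B,E)$ be the pullback of the relative class $w_j$ under the classifying map of $\lambda^{\oplus k}$.

\begin{lemma}\label{lem:free}
The classes $a^{\nu-j}u_j$ with $d<j\le\min\{k,\nu\}$ span $H^\nu(B,E)$ if $\nu\le 2d+1$. They are linearly independent if $\nu\le 2d+2$.
\end{lemma}
\begin{proof}
The mapping cylinder of $E\to B$ is a bundle with fiber $CV$. It has a relative Serre spectral sequence
\[
E_2^{p,q}=H^p\big(B;H^q(CV,V)\big)\ \Longrightarrow\ H^{p+q}(B,E).
\]
A product of two or more distinct classes $y_j$ has degree at least $2d+1$, so its suspension has degree at least $2d+2$. By (F1) and $k\le 2d+1$, the restrictions of $u_{d+1},\dots,u_k$ are therefore a basis of $H^{*}(CV,V)$ in degrees at most $2d+1$.

It follows that the rows $q\le 2d+1$ have untwisted coefficients and have the classes $a^pu_j$ as a basis. These classes come from $H^*(B,E)$, so they are permanent cycles. They account for the entire $E_2$ page in total degree at most $2d+1$, which gives the spanning claim. Moreover, every differential starting in total degree at most $2d+1$ vanishes. Thus no nonzero class of total degree at most $2d+2$ is hit by a differential, which gives the independence claim.
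\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:BU}]
Suppose that $f$ has no zero. Since $f/\|f\|$ is odd, it induces a map over $B$ from $E$ to the sphere bundle of $\lambda^{\oplus(k-1)}$. Let $e\in H^{k-1}(B,E)$ be the pullback of the Thom class. By (F3), the image of $e$ in $H^{k-1}(B)$ is $a^{k-1}$, so $e\neq0$. Also by (F3),
\begin{equation}\label{eq:thom}
\Sq^ie=\binom{k-1}{i}a^ie\qquad\text{for all }i\ge0.
\end{equation}

Expand $e$ in the basis of Lemma~\ref{lem:free}, and let $j$ be the smallest index for which $u_j$ occurs. Then $d+1\le j\le k-1$, so $s:=k-j$ satisfies $1\le s\le r-1\le j$. Let $\equiv$ denote congruence modulo the $\F_2[a]$-submodule generated by $u_{j+1},\dots,u_k$. We have
\[
e\equiv a^{s-1}u_j .
\]
Pulling back (F2) shows that this submodule is closed under Steenrod squares, and that $\Sq^iu_j\equiv\binom ki a^iu_j$ for $i\le s$. Moreover, $\Sq^ia^{s-1}=\binom{s-1}{i}a^{s-1+i}$. The Cartan formula and Vandermonde's identity now give
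\begin{equation}\label{eq:cartan}
\Sq^ie\equiv\binom{k+s-1}{i}a^{s-1+i}u_j\qquad\text{for }0\le i\le s.
\end{equation}

These classes have degree at most $k-1+s\le k+r-2\le 2d+2$, by \eqref{eq:range}. Lemma~\ref{lem:free} therefore lets us compare the coefficients of $u_j$ in \eqref{eq:thom} and \eqref{eq:cartan}. We find that $\binom{k+s-1}i$ and $\binom{k-1}i$ have the same parity for $0\le i\le s$. Equivalently,
\[
(1+a)^{k+s-1}=(1+a)^{k-1}\qquad\text{in }\F_2[a]/(a^{s+1}).
\]
As $1+a$ is invertible in this ring, we get $(1+a)^s=1$. This is false, because $s\ge 1$ and the coefficient of $a^s$ on the left is $1$.
\end{proof}

\section{Two-point results}\label{sec:two}
We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $k$ be the quadratic eigenvalue multiplicity of \eqref{eq:qcqp}, and let $(x,t)\in\DS$.
\begin{enumerate}[(a)]
\item If $k\ge m$ and $\Gamma\ne\emptyset$, then $(x,t)$ lies on a chord. Hence $\conv(\D)=\DS$ and $\car(\D)\le2$.
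\item If $k\ge m+1$, then $(x,t)$ is the midpoint of a chord. It also lies on a horizontal chord.
\item If $k\ge m+2$, then $(x,t)$ is the midpoint of a horizontal chord.
\end{enumerate}
\end{theorem}
\begin{proof}
If $(x,t)\in\D$, the degenerate chord has all the stated properties. So assume $(x,t)\notin\D$. Take a certificate $Z$ of rank $r$ from Lemma~\ref{lem:cert}, and use the notation \eqref{eq:data}. Since $0$ is not a certificate, $(z_0,\dots,z_m)\ne0$ and $r\ge1$.

In each case $k\ge m\ge\max\{r,3r-4\}$. By Theorem~\ref{thm:BU}, any system of at most $k-1$ homogeneous linear equations in $U$ has a solution in $V_r(\R^k)$. By Lemma~\ref{lem:split}, it remains to count equations.

(a) We claim that $(z_1,\dots,z_m)\neq0$. Otherwise, any $\gamma\in\Gamma$ would give $z_0=\ip{\bA(\gamma),Z}\ge0$, and \eqref{eq:cert} would imply $(x,t)\in\D$. Thus the requirement
\begin{equation}\label{eq:chord}
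(h_1(U),\dots,h_m(U))\in\spann\{(z_1,\dots,z_m)\}
\end{equation}
consists of $m-1\le k-1$ homogeneous linear equations.

(b) For a midpoint, impose the $m\le k-1$ equations $h_1(U)=\dots=h_m(U)=0$ and take $\theta=0$. For a horizontal chord, require $(h_0(U),\dots,h_m(U))$ to be a multiple $\theta(z_0,\dots,z_m)$. These are again $m$ equations, and they give $\tau=0$.

(c) Impose the $m+1\le k-1$ equations $h_0(U)=\dots=h_m(U)=0$. Then $\theta=\tau=0$ is admissible.
\end{proof}

\subsection{Applications of Theorem~\ref{thm:main}}
Minkowski averages of a nonconvex set usually become convex only in the limit. Here they are convex from the second step on.

\begin{corollary}\label{cor:avg}
Suppose $k\ge m+1$, and let $M\ge2$ be an integer. Then the Minkowski average of $M$ copies of $\D$ equals $\DS$. Consequently, for every $\phi:\R^N\to\R\cup\{+\infty\}$,
\[
\inf_{x_1,\dots,x_M\text{ feasible in \eqref{eq:qcqp}}}\ \phi\Big(\frac1M\sum_{j=1}^Mx_j\Big)+\frac1M\sum_{j=1}^Mq_0(x_j)\ =\ \inf_{(x,t)\in\DS}\ \phi(x)+2t .
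\]
\end{corollary}
\begin{proof}
The average is contained in $\DS$ by convexity. Conversely, let $p\in\DS$ and write $2p=p_1+p_2$ with $p_1,p_2\in\D$. The point $\frac14p_1+\frac34p_2$ lies in $\DS$, so it is the midpoint of some $p_3,p_4\in\D$. Then $3p=p_1+p_3+p_4$. Every $M\ge2$ is a sum of twos and threes, which proves the first claim. The second follows by minimizing $\phi(x)+2t$ over both sets.
\end{proof}

Thus two or more identical QCQPs may be coupled through their average by any number of convex constraints, and the SDP relaxation stays tight. Kojima, Kim and Arima \cite{KKA} also prove tightness for coupled QCQPs. They allow different blocks, but assume that each block has a tight relaxation with the coupling constraints included. Dey and Xu \cite{DX} prove convexification of Minkowski sums of general sets under a smoothness condition, in the limit of many summands.

\subsection{Computing a short decomposition}
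The proof of Theorem~\ref{thm:BU} does not provide an algorithm. Remark~\ref{rem:greedy} finds a chord when $k\ge m+r-1$. At the sharp threshold, linear algebra still yields a bounded number of points.

\begin{proposition}\label{prop:four}
Suppose $k\ge m$ and $\Gamma\neq\emptyset$. Given $(x,t)\in\DS$ and a certificate of rank $r$ as in Lemma~\ref{lem:cert}, one can write $(x,t)$ as a convex combination of at most four points of $\D$ by solving $O(r)$ linear systems and eigenvalue problems of polynomial size.
\end{proposition}
\begin{proof}
Assume $(x,t)\notin\D$. Let $L\subseteq\R^{k\times r}$ be the subspace defined by \eqref{eq:chord}, which has codimension at most $k-1$. Starting from $U=0$, we maintain $U\in L$ and $U^\top U\preceq I_r$.

Let $K:=\ker(I_r-U^\top U)$ and $\rho:=r-\dim K$. The matrix $U$ is isometric on $K$, and it maps $K^\perp$ into $(UK)^\perp$ with norm less than one. The matrices that vanish on $K$ and have range in $(UK)^\perp$ form a space of dimension $\rho(k-r+\rho)$. If $\rho\ge2$, this dimension is at least $2(k-r+2)\ge k$, so the space contains a nonzero $\Delta\in L$. Move $U$ along $\Delta$ until another singular value reaches one. The step length solves a generalized eigenvalue problem, and the step decreases $\rho$.

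After fewer than $r$ steps we have $\rho\le1$. Lemma~\ref{lem:split} then splits $(x,t)$ into two points with certificates of rank at most one. Each lies on a chord, which can be found by Remark~\ref{rem:greedy}.
\end{proof}

\subsection{On the sharpness of Theorem~\ref{thm:main}}
In the examples below, the variables are vectors in $\R^k$, viewed as the rows of an $n\times k$ matrix. The quadratic terms are combinations of their squared norms, so \eqref{eq:kron} holds. We first show that one additional constraint can make $\car(\D)$ arbitrarily large.

\begin{proposition}\label{prop:unbounded}
For all positive integers $k$ and $c$, there is a QCQP satisfying Assumption~\ref{as:def}, with multiplicity $k$ and $m=k+1$ constraints, such that $\car(\D)\ge c$.
\end{proposition}
\begin{proof}
Fix distinct $\theta_1,\dots,\theta_c\in(0,1)$ and consider
\[
\min_{\xi_1,\dots,\xi_c,\,y\in\R^k}\left\{\sum_{j}\|\xi_j\|^2:\ \begin{array}{l}\sum_j(1-\theta_j^2)\|\xi_j\|^2+\|y\|^2=1\\[2pt] y_1=\sum_j\theta_j\|\xi_j\|^2\\[2pt] y_2=\dots=y_k=0\end{array}\right\}.
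\]
The first constraint has a positive definite form, and each of its eigenvalues has multiplicity exactly $k$. For $j\in[c]$, let $x^{(j)}$ be the point with $\xi_j=e_1$, $y=\theta_je_1$, and all other vectors zero. It is feasible with objective value $1$. So Assumption~\ref{as:def} holds, and the multiplicity is $k$.

At any feasible point, the numbers $\mu_j:=\|\xi_j\|^2$ satisfy
\[
\sum_j\mu_j=1+\sum_j\theta_j^2\mu_j-\Big(\sum_j\theta_j\mu_j\Big)^2 .
\]
Suppose $\sum_j\mu_j\le1$. By the Cauchy--Schwarz inequality, the right side is at least $1$. Hence $\sum_j\mu_j=1$, and the values $\theta_j$ have variance zero under the weights $\mu_j$. Thus the optimal value is $1$, and every optimizer has exactly one nonzero $\xi_j$.

The point $(\frac1c\sum_jx^{(j)},\frac12)$ lies in $\conv(\D)$, and any decomposition of it uses only optimizers. All $c$ of its vectors $\xi_j$ are nonzero, so at least $c$ points are required.
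\end{proof}

\begin{proposition}\label{prop:sharp}
Let $m\ge1$. There are QCQPs with $m$ constraints, satisfying Assumption~\ref{as:def}, for which
\begin{itemize}
\item $k=m$, and some point of $\DS$ neither lies on a horizontal chord nor is an equally weighted average of finitely many points of $\D$;
\item $k=m+1$, and some $(x,t)\in\DS$ is not an equally weighted average of finitely many points of $\D$ of height $t$.
\end{itemize}
\end{proposition}
\begin{proof}
In both examples $N=k$, $q_0(x)=2x_1$, and the first constraint is $\|x\|^2=1$. Fix an irrational $\alpha\in(0,1)$.

For $k=m$, add the constraints $x_2=\dots=x_k=0$. The feasible points are $\pm e_1$. Since $t\ge x_1$ on $\D$, every decomposition of $(\alpha e_1,\alpha)\in\conv(\D)$ puts total weights $(1\pm\alpha)/2$ on the points $\pm(e_1,1)$. These weights are irrational, and the two points have different heights.

For $k=m+1$, add the constraints $x_3=\dots=x_k=0$. A decomposition of $(\alpha e_2,0)\in\conv(\D)$ at height zero uses points with $x_1\le 0$, and hence with $x_1=0$. It therefore puts the irrational weights $(1\pm\alpha)/2$ on $(\pm e_2,0)$.
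\end{proof}

\begin{remark}
The proof of \cite[Theorem 7]{WK} produces equally weighted points of equal height. By Proposition~\ref{prop:sharp}, its hypothesis $k\ge m+2$ is sharp for decompositions of that kind, although it is not sharp for the identity $\conv(\D)=\DS$.
\end{remark}

\section{Midpoints in the polyhedral setting}\label{sec:poly}
We recall the terminology of \cite{WK}. A face $\cF$ of $\Gamma$ is \emph{semidefinite} if $A(\gamma)$ is singular for every $\gamma\in\cF$. The common kernel of these matrices is $\cV(\cF)$, and we write $b(\cF):=\{b(\gamma):\gamma\in\cF\}$. Under Assumption~\ref{as:def}, \cite[Theorem 1]{WK} gives $\conv(\D)=\DS$ when $\Gamma$ is polyhedral and every semidefinite face satisfies
\[
\dim\cV(\cF)\ge\affdim b(\cF)+1.
\]
Under that hypothesis $\car(\D)$ can equal $N+1$, as Example~\ref{ex:cube} will show. One more dimension brings it down to two.

\begin{theorem}\label{thm:poly}
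Suppose that Assumption~\ref{as:def} holds, that $\Gamma$ is polyhedral, and that every semidefinite facet $\cF$ of $\Gamma$ satisfies
\[
\dim\cV(\cF)\ge\affdim b(\cF)+2 .
\]
Then every point of $\DS$ is the midpoint of a chord.
\end{theorem}
\begin{proof}
The polyhedron $\Gamma$ contains $\gamma^*$ in its interior. Let $\cF_1,\dots,\cF_J$ be its facets that lie in none of the hyperplanes $\{\gamma_i=0\}$ with $i\in[m_I]$. Each $\cF_j$ is semidefinite, as otherwise its relative interior points would be interior points of $\Gamma$. Let $\ell_j$ be the affine function that vanishes on $\cF_j$ and has $\ell_j(\gamma^*)=1$. Put $A^*:=A(\gamma^*)$.

For $v_j\in\cV(\cF_j)$, the affine map $\gamma\mapsto A(\gamma)v_j$ vanishes on the hyperplane $\{\ell_j=0\}$. Hence
\begin{equation}\label{eq:eig}
A(\gamma)v_j=\ell_j(\gamma)A^*v_j\qquad\forall\gamma\in\R^m.
\end{equation}
The functions $\ell_j$ are distinct and $A(\gamma)$ is symmetric. So \eqref{eq:eig} implies that the spaces $\cV(\cF_j)$ are mutually orthogonal for the inner product defined by $A^*$.

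Let $(x,t)\in\DS$. By \eqref{eq:dual} and the affine Farkas lemma, there are $z_j\ge0$ and $\mu_i\ge0$ with
\begin{equation}\label{eq:farkas}
2t-q(\gamma,x)=\sum_{j=1}^Jz_j\ell_j(\gamma)+\mu_0+\sum_{i=1}^{m_I}\mu_i\gamma_i\qquad\forall\gamma\in\R^m.
\end{equation}

Let $K:=\{\gamma\in\R^m:\sum_{i=1}^m\gamma_ib_i=0\}$ and $\beta:=m-\dim K$. We choose a subspace $W_j\subseteq\cV(\cF_j)$ as follows.
\begin{itemize}
\item If $\ell_j$ is constant along $K$, then $\affdim b(\cF_j)=\beta-1$. Take $W_j:=\cV(\cF_j)$.
\item Otherwise, $\affdim b(\cF_j)=\beta$. Take $W_j:=\cV(\cF_j)\cap(A^*x)^\perp$.
\end{itemize}
In both cases $\dim W_j\ge\beta+1$. Choose linear maps $T_j:\R^{\beta+1}\to W_j$ with $T_j^\top A^*T_j=I$. For $y\in\R^{\beta+1}$, set $v:=\sum_j\sqrt{z_j}\,T_jy$. By \eqref{eq:eig},
\[
\ip{A(\gamma)x+b(\gamma),v}=\sum_j\sqrt{z_j}\,\ell_j(\gamma)\,x^\top A^*T_jy+\ip{b(\gamma),v}.
\]
By the choice of the $W_j$, this affine function of $\gamma$ is constant along $K$. Making it constant on $\R^m$ therefore imposes at most $\beta$ homogeneous linear equations on $y$. Pick a unit vector $y$ that satisfies them, and call the constant $\tau$.

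We have $v^\top A(\gamma)v=\sum_jz_j\ell_j(\gamma)$, so \eqref{eq:farkas} gives
\[
q(\gamma,x\pm v)=2(t\pm\tau)-\mu_0-\sum_{i=1}^{m_I}\mu_i\gamma_i\qquad\forall\gamma\in\R^m .
\]
Comparing coefficients in $\gamma$ shows that $(x\pm v,t\pm\tau)\in\D$.
\end{proof}

\section{Removing the multiplicity assumption}\label{sec:general}
Proposition~\ref{prop:unbounded} shows that $m$ alone does not control $\car(\D)$. In this section we show that it does whenever the relaxation gives the convex hull.

\begin{theorem}\label{thm:general}
Suppose that Assumption~\ref{as:def} holds and $\conv(\D)=\DS$. Then
\begin{enumerate}[(a)]
\item $\car(\D)\le m+1$;
\item if all constraints are equalities, then also $\car(\D)\le 2\lfloor(2m+1)/k\rfloor+2$.
\end{enumerate}
\end{theorem}

Let $\cC$ be the closed convex cone of affine functions on $\R^m$ that are nonnegative on $\Gamma$. For $p=(x,t)$ and $v\in\R^N$, define the affine functions
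\[
\sigma(p):=2t-q(\cdot,x),\qquad \psi(v):=v^\top A(\cdot)v .
\]
Then $\psi(v)\in\cC$, and \eqref{eq:dual} says that $p\in\DS$ if and only if $\sigma(p)\in\cC$. For such $p$, let $G(p)$ be the face of $\cC$ that contains $\sigma(p)$ in its relative interior. Up to sign, these are the faces used in \cite{WKgeo,WKhull}. The next lemma runs the classical proof of Carath\'eodory's theorem while measuring progress in $\cC$.

\begin{lemma}\label{lem:peel}
Under the hypotheses of Theorem~\ref{thm:general}, every $p\in\DS\setminus\D$ is a convex combination of a point of $\D$ and a point $p'\in\DS$ with $G(p')\subsetneq G(p)$.
\end{lemma}
\begin{proof}
Write $p=(x,t)$ as a convex combination of points of $\D$ with positive weights. Since $p\notin\D$, one of these points, $p_0=(x_0,t_0)$, has $x_0\ne x$. Put $p_s:=p_0+s(p-p_0)$. The function $s\mapsto\sigma(p_s)(\gamma^*)$ is a strictly concave quadratic. Hence $\{s:p_s\in\DS\}$ is a compact interval. By the choice of $p_0$, its right endpoint $s^*$ exceeds $1$.

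For any points $p',p''$ whose $x$-coordinates differ by $v$, and any $\alpha\in(0,1)$, we have
\[
\sigma(\alpha p'+(1-\alpha)p'')=\alpha\,\sigma(p')+(1-\alpha)\,\sigma(p'')+\alpha(1-\alpha)\,\psi(v).
\]
As $G(p)$ is a face of $\cC$ and $p=p_1$, this identity gives $\sigma(p_s)\in G(p)$ whenever $0\le s\le s^*$. The map $s\mapsto\sigma(p_s)$ is polynomial, so all its values lie in $\spann G(p)$. If $\sigma(p_{s^*})$ were in the relative interior of $G(p)$, we could increase $s^*$. Hence $p':=p_{s^*}$ has the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Raising $t$ preserves membership in $\D$. So it suffices to treat points $p=(x,t)\in\DS$ for which $t$ is minimal given $x$. For such a point, the constant function $1$ is not in $\spann G(p)$.

(a) We have $\dim G(p)\le m$. A point with $\sigma=0$ lies in $\D$. Thus at most $m$ applications of Lemma~\ref{lem:peel} decompose $p$ into points of $\D$.

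(b) For $Z\in\Sym^n_+$, let $\Psi(Z):=\ip{\bA(\cdot),Z}\in\cC$. For $p'\in\DS$, the set
\[
\Phi(p'):=\{Z\in\Sym^n_+:\ \Psi(Z)\in G(p')\}
\]
is a face of $\Sym^n_+$. It therefore consists of the matrices in $\Sym^n_+$ whose range lies in some subspace $R(p')\subseteq\R^n$.

We first claim that any $p'\in\DS$ with $G(p')\subseteq G(p)$ is a convex combination of at most $\dim R(p')+1$ points of $\D$. Let $Z$ be a certificate for $p'$. As all constraints are equalities, $\sigma(p')=\Psi(Z)+\mu$ for a constant $\mu\ge0$. Since $1\notin G(p')$, we have $\mu=0$, and so $Z\in\Phi(p')$. If $R(p')=\{0\}$, this gives $p'\in\D$. Moreover, $G(p'')\subsetneq G(p')$ implies $Z\notin\Phi(p'')$, and hence $R(p'')\subsetneq R(p')$. The claim follows from Lemma~\ref{lem:peel} by induction.

It remains to split $p$ into two points for which $R$ is small. Let
\[
L:=\{v\in\R^N:\ \ip{A_ix+b_i,v}=0\ \ \forall i\in[m]\},\qquad \mathcal K:=\{v\in L:\ \sigma(p)-\psi(v)\in\cC\}.
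\]
The set $\mathcal K$ contains $0$. It is cut out of $L$ by one convex quadratic inequality for each $\gamma\in\Gamma$, and the inequality for $\gamma^*$ makes it compact. Let $v$ be an extreme point of $\mathcal K$, and put $p_\pm:=p\pm(v,\ip{A_0x+b_0,v})$. Then
\[
\sigma(p_+)=\sigma(p_-)=\sigma(p)-\psi(v).
\]
So $p_\pm\in\DS$ and $G(p_+)=G(p_-)\subseteq G(p)$. Write $R:=R(p_+)=R(p_-)$.

Suppose that $k\dim R>2m+1$. Then there is a nonzero $Y\in\R^{n\times k}$ with columns in $R$ such that $v':=\vect(Y)$ lies in $L$ and satisfies $v^\top A_iv'=0$ for all $i\in[0,m]$. We have $\psi(v')=\Psi(YY^\top)\in G(p_+)$. For small $\epsilon>0$ it follows that
\[
\sigma(p)-\psi(v\pm\epsilon v')=\sigma(p_+)-\epsilon^2\psi(v')\in\cC ,
\]
which contradicts the extremality of $v$. Hence $\dim R\le\lfloor(2m+1)/k\rfloor$. Applying the claim to $p_+$ and $p_-$ completes the proof.
\end{proof}

The first example below shows that part (a) is sharp and that part (b) is sharp up to a constant factor. The second shows that part (b) fails for inequality constraints.

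\begin{example}\label{ex:cube}
Let $q_0=0$. Require each of $n$ vectors in $\R^k$ to have norm one and to vanish in its last $k-1$ coordinates. These are $m=nk$ equalities, the multiplicity is $k$, and Assumption~\ref{as:def} holds. The feasible points are the vertices of an $n$-dimensional cube, and the relaxation gives the cube itself. Thus $\conv(\D)=\DS$. A generic point of the cube needs $n+1=m/k+1$ vertices. For $k=1$ we have $\Gamma=\R^m_+$ and $b_i=0$ for all $i$, so the hypotheses of \cite[Theorem 1]{WK} hold.
\end{example}

\begin{example}
Let $q_0=0$ and $N=k$. Impose $\|x\|^2=1$ and the $k+1$ facet inequalities of a simplex inscribed in the unit sphere. The feasible points are the vertices of the simplex, and the relaxation gives the simplex. Hence Assumption~\ref{as:def} holds, $\conv(\D)=\DS$ and $k=m-2$, yet $\car(\D)=m-1$.
\end{example}

\begin{remark}
Under Assumption~\ref{as:def}, the dependence on the multiplicity is as follows.
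\begin{center}
\begin{tabular}{@{}lll@{}}\toprule
Assumption & Result & Reference\\\midrule
$k\ge m+2$ & each point of $\DS$ is the midpoint of a horizontal chord & Theorem~\ref{thm:main}(c)\\
$k\ge m+1$ & each point of $\DS$ is the midpoint of a chord & Theorem~\ref{thm:main}(b)\\
$k\ge m$ & each point of $\DS$ lies on a chord & Theorem~\ref{thm:main}(a)\\
$k=m-1$ & $\car(\D)$ can be arbitrarily large & Proposition~\ref{prop:unbounded}\\\bottomrule
\end{tabular}
\end{center}
We leave two questions open. The first is whether the chord in Theorem~\ref{thm:main}(a) can be approximated in polynomial time when $k=m$. The second is whether the bound in Theorem~\ref{thm:general}(b) can be lowered to $\lceil m/k\rceil+1$. Our results give this bound for $k=1$ and for $k\ge m$.
\end{remark}

\end{document}
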